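# The Value of a Second News Feed: Minimax CVaR Regret in Markets with Finitely Many Hidden Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

Known dynamic regret bounds for online portfolio selection under conditional value at risk (CVaR) require the risk level to drift slowly. They become linear in the horizon $T$ when volatility switches from day to day, even if the optimal portfolio never moves. We show that noisy news can remove this obstacle. In our model, returns are bounded and independent across rounds, and an arbitrary fixed sequence visits $S$ hidden regimes. Two news feeds with uncorrelated errors report bounded $d$-dimensional vectors. Their unknown means depend only on the regime, and each regime's mean has distance at least $\gamma$ from the span of the others. Fix $2\le S\le d$, and let the tail probability be $\alpha\le1/4$ and $\gamma\le1/5$. With one feed, the minimax regret is linear. With both, it equals

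$$\min\Big\{T,\ \frac{\sqrt T}{\alpha\gamma^2}+\frac{\sqrt{TV}}{\alpha\gamma}\Big\}$$

up to logarithmic factors. Here $V$ bounds the path length of the optimal portfolio plus the drift of its value at risk *within* regimes. A polynomial-time method attains this rate without knowing $S$, $\gamma$ or $V$. If the news means are only pairwise separated, the number of independent feeds needed in the worst case is exactly $2S-2$.

## 1 Introduction

The CVaR of a portfolio is its average loss over the worst $\alpha$-fraction of outcomes. In CVaR-sensitive online portfolio selection (CS-OLPS), an investor tries to hold the portfolio of least CVaR while the law of returns changes. Liang *et al.* [2021] proposed using news for this task. The leading term of their regret bound is $O(\sqrt{T(1+P_T+Q_T)}/\alpha)$. Here $P_T$ is the path length of the optimal portfolio and $Q_T$ is that of an auxiliary loss threshold, which plays the role of value at risk (VaR). News enters their bound through a subtracted term whose size is not guaranteed.

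A small example shows that $Q_T$ is a serious obstacle. Let $\alpha=5\%$. On a calm day, assets A and B lose $(2\%,3\%)$ with probability $0.05$, lose $(2\%,0)$ with probability $0.45$, and otherwise lose nothing. On a random tenth of the days, all losses are multiplied by ten. With weight $w$ on A, each day's CVaR is proportional to $3-w$. Thus A is always optimal and $P_T=0$, but $Q_T$ is linear in $T$. A learner that uses one threshold for all days minimizes the CVaR of the pooled law, which is proportional to $3-w+0.9\max\{20w,3-w\}$. It puts $6/7$ of its wealth on the wrong asset.

News could help by indicating which days belong together. This raises three difficulties. The investor never observes a true regime, so **(CH1)** *the reliability of the news must be inferred without labels*. Some regimes are rare and others have nearly equal returns, so **(CH2)** *the portfolio must be learned even when the regimes cannot be identified*. Finally, regimes that looked alike may diverge later, so **(CH3)** *a reading of the news that fitted the past may fail at any time*.

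We propose **C**VaR-sensitive **A**uditing with **T**wo **S**ources (**CATS**), which has three modules. The *decoding module* compares two feeds and converts the first into signed weights on a few labels (for CH1). The *adjustment module* learns one portfolio and one threshold per label, without requiring labels to match regimes (for CH2). The *auditing module* restarts the other two when new data are not explained by earlier evidence (for CH3).

Our contributions, all in the model of Section 3.1, are as follows.

1. We prove that CATS has regret $\tilde O(\sqrt T/(\alpha\gamma^2)+\sqrt{TV}/(\alpha\gamma))$ for fixed $S$ and $d$. No assumption is made on how often regimes occur or switch, or on how much their returns differ.
2. We prove a matching lower bound, and show that one feed forces linear regret even when $V=0$. Both hold for $\alpha\le1/4$ and $\gamma\le1/5$.
3. For news means that are only pairwise separated, we show that $2S-2$ independent feeds suffice and that, for $\alpha\le1/4$, fewer can fail.

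## 2 Related Work

Guarantees for online CVaR problems are of three kinds. The first assumes stationarity [Uziel and El-Yaniv, 2018; Cardoso and Xu, 2019]. The second limits the variation of the threshold [Liang *et al.*, 2021], of the distribution [Wang *et al.*, 2024], or of the costs and risk levels [Wang *et al.*, 2025]. Such budgets are linear in $T$ in our example. The third controls the empirical CVaR of the whole loss sequence [Chen *et al.*, 2026]. That is a pooled objective, and pooled CVaR only bounds average conditional CVaR from above [Mandi *et al.*, 2026].

A known noise channel can be inverted by signed unbiased weights [Weissman and Merhav, 2001; Natarajan *et al.*, 2013]. The closest online work on unknown noise is by Cesa-Bianchi *et al.* [2010]. They show that one noisy copy of an input is insufficient, while two suffice for linear least squares. Their copies are unbiased and their general method needs analytic losses. Our feeds have unknown means, and the CVaR loss has a kink.

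For independent, identically distributed data, it is classical that three views identify latent classes [Kruskal, 1977; Allman *et al.*, 2009]. Proxy methods build on or relax this result [Kuroki and Pearl, 2014; Miao *et al.*, 2018; Mazaheri *et al.*, 2024; Egami and Shin, 2026]. Our two feeds and the return form three such views, and our count $2S-2$ parallels the $2S-1$ trials needed to identify binomial mixtures [Teicher, 1963]. To our knowledge, this literature gives no regret guarantee when class frequencies and outcome laws change arbitrarily.

We borrow three further techniques: a random combination of moment matrices for joint diagonalization [Leurgans *et al.*, 1993; He and Kressner, 2024], counting restarts by a determinant [Abbasi-Yadkori *et al.*, 2011], and deriving uniform martingale bounds from regret bounds [Rakhlin and Sridharan, 2017].

## 3 Methodology

This section gives the model, an overview of CATS, and its three modules.

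### 3.1 Problem Settings and Preliminaries

There are $M$ assets and $T\ge2$ rounds. Norms are Euclidean for vectors and Frobenius for matrices. The return $r_t$ has law $\mu_t$ and is normalized so that $\|r_t\|\le1$. Let $\mathcal W$ be the simplex of portfolios and $\mathcal Z=[-1,1]$.

**Definition 3.1** (CVaR [Rockafellar and Uryasev, 2000]). *For $\alpha\in(0,1]$, let*

$$\ell(w,z;r)=z+\tfrac1\alpha[-w^\top r-z]_+,\qquad L_t(w,z)=\mathbb E_{r\sim\mu_t}\ell(w,z;r),$$

*and $\mathrm{CVaR}_t(w)=\min_{z\in\mathcal Z}L_t(w,z)$.*

The loss is jointly convex in $(w,z)$. We use the subgradient $\nabla\ell=(0,1)-\alpha^{-1}\mathbf 1\{-w^\top r>z\}(r,1)$, whose norm is at most $\sqrt2/\alpha$.

News features lie in $\mathcal X=\{x\in\mathbb R^d:x_1=1,\ \|x\|^2\le2\}$. The first coordinate is an intercept, and $e_1$ denotes the first basis vector.

**Definition 3.2** (Market with two feeds). *A market consists of a fixed hidden sequence $s_1,\dots,s_T\in\{1,\dots,S\}$ and independent triples $(r_t,x_t,y_t)$ with $x_t,y_t\in\mathcal X$. There are unknown $m_i,m_i'\in\mathcal X$ such that*

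$$\mathbb E[x_ty_t^\top\mid r_t]=m_{s_t}m_{s_t}'^\top.\tag{1}$$

*The market has signal strength $\gamma\in(0,1]$ if each $m_i$ has distance at least $\gamma$ from the span of the other $m_j$, and likewise for the $m_i'$.*

Condition (1) holds if $r_t,x_t,y_t$ are independent and the feeds have means $m_{s_t},m'_{s_t}$. The return laws and the noise laws may otherwise change arbitrarily. Signal strength $\gamma$ is equivalent to the existence of dual vectors with

$$\tilde m_i^\top m_j=\tilde m_i'^\top m_j'=\mathbf 1\{i=j\},\qquad\|\tilde m_i\|,\|\tilde m_i'\|\le1/\gamma.$$

The investor chooses $w_t$ and then observes $(r_t,x_t,y_t)$. Our lower bounds hold even if the news arrives before the trade.

**Definition 3.3** (Regret and drift). *Fix portfolios $u_1,\dots,u_T$ and thresholds $z_t^*\in\arg\min_{z\in\mathcal Z}L_t(u_t,z)$. Let*

$$R_T=\sum_t\big(\mathrm{CVaR}_t(w_t)-\mathrm{CVaR}_t(u_t)\big),$$

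$$P_T=\sum_{t\ge2}\|u_t-u_{t-1}\|,\qquad Q_T^\circ=\sum_t|z_t^*-z_{t^-}^*|.$$

*Here $t^-$ is the previous round in the same regime as $t$, and the term is omitted if there is none.*

When each $u_t$ minimizes $\mathrm{CVaR}_t$, this is the pseudo-CVaR dynamic regret of Liang *et al.* With $Q_T=\sum_t|z_t^*-z_{t-1}^*|$, we always have $Q_T^\circ\le SQ_T$. In the example of Section 1, $Q_T^\circ=0$.

We use the deterministic algorithm Ader [Zhang *et al.*, 2018] as a subroutine. Take a compact convex set of diameter at most $D$ and at most $T$ loss vectors $g_t$ of norm at most $\Gamma$. Against every sequence $(\chi_t^*)$ in the set with path length $P$, its iterates $\chi_t$ satisfy

$$\sum_t\langle g_t,\chi_t-\chi_t^*\rangle\le C_0\Gamma\sqrt{TD(D+P)},\tag{2}$$

where $C_0$ is an absolute constant. Ader does not need to know $P$.

### 3.2 Overview of CATS

CATS runs in epochs. After each trade it tosses a fair coin $c_t\in\{0,1\}$. If $c_t=1$, the round is used for training. Otherwise its data are held out until the epoch ends.

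A *test* $f=(f_t)$ is a sequence of functions from returns to $[-1,1]$. Its training and held-out statistics are

$$h(f)=2\sum_tc_tf_t(r_t)x_t,\qquad G(f)=2\sum_t(1-c_t)f_t(r_t)x_ty_t^\top.$$

Each completed epoch stores one test, which vanishes outside that epoch. The stored tests $f^1,\dots,f^k$ therefore have disjoint supports in time. Write $h_l=G(f^l)e_1$.

> **Algorithm 1: CATS**
>
> Set $k=0$, $\iota=\ln(4dT)$ and $\epsilon=27\sqrt{dT\iota}$.
>
> 1. Begin an epoch. Compute a decoder by (3) and restart Ader.
> 2. In each round, play Ader's portfolio $w_t$, toss $c_t$, give Ader the vector (4), and check condition (6).
> 3. If some test satisfies (6), store it as $f^{k+1}$, increase $k$, and return to Step 1.

### 3.3 Decoding Module

Let $\mathbf 1_<$ be the test that equals one before the current epoch and zero afterwards. Draw $\xi$ uniformly from $[-1,1]^k$, and put

$$A=G(\mathbf 1_<),\qquad G_\xi=\sum_{l\le k}\xi_lG(f^l),\qquad\epsilon_k=(k+1)\epsilon.$$

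For labels $\lambda\in\{-1,-1+1/T,\dots,1\}$, find vectors $v_\lambda\in\mathbb R^d$ that solve

$$\min\sum_\lambda\mathrm{cost}_\lambda(v_\lambda)\quad\text{subject to}\quad\sum_\lambda v_\lambda=e_1,\tag{3}$$

$$\mathrm{cost}_\lambda(v)=\|(G_\xi-\lambda A)^\top v\|+[-v^\top Ae_1]_++\epsilon_k\|v\|.$$

This is a convex program with positively homogeneous costs. Optimizing over nonnegative rescalings of a solution is a linear program with $d$ equality constraints. We may therefore take an optimum whose support $J=\{\lambda:v_\lambda\ne0\}$ has at most $d$ labels. Let $B=\sum_\lambda\|v_\lambda\|$.

Round $t$ gives weight $v_\lambda^\top x_t$ to label $\lambda$. These weights sum to one but may be negative, so Jensen's inequality is unavailable. The next lemma replaces it.

**Lemma 3.1** (Signed transport). *Let $p:[-1,1]\to\mathbb R^k$ be $\kappa$-Lipschitz with $\|p\|\le1$, and let $\theta_1,\dots,\theta_S\in[-1,1]$. Let $\pi_{\lambda i}$ be real numbers with marginals $N_i=\sum_\lambda\pi_{\lambda i}\ge0$ and $\nu_\lambda=\sum_i\pi_{\lambda i}$. Every positively homogeneous, 1-Lipschitz $\phi:\mathbb R^k\to\mathbb R$ satisfies*

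$$\Big|\sum_i\phi\big(N_ip(\theta_i)\big)-\sum_\lambda\phi\Big(\sum_i\pi_{\lambda i}p(\theta_i)\Big)\Big|\le2\kappa\sum_{\lambda,i}|\pi_{\lambda i}(\theta_i-\lambda)|+2\sum_\lambda[-\nu_\lambda]_+.$$

*Proof.* The first sum equals $\sum_{\lambda,i}\pi_{\lambda i}\phi(p(\theta_i))$. Replace $p(\theta_i)$ by $p(\lambda)$ in this expression and in the second sum. Each changes by at most $\kappa\sum_{\lambda,i}|\pi_{\lambda i}(\theta_i-\lambda)|$. The results are $\sum_\lambda\nu_\lambda\phi(p(\lambda))$ and $\sum_\lambda\phi(\nu_\lambda p(\lambda))$. Corresponding terms agree if $\nu_\lambda\ge0$ and differ by at most $2|\nu_\lambda|$ otherwise. ∎

### 3.4 Adjustment Module

Ader runs on $\mathcal W\times\mathcal Z^J$ with iterates $\chi_t=(w_t,(z_{t,\lambda})_{\lambda\in J})$. Write $\chi_{t,\lambda}=(w_t,z_{t,\lambda})$. Its loss vector is

$$g_t=2c_t\sum_{\lambda\in J}(v_\lambda^\top x_t)\,\nabla\ell(\chi_{t,\lambda};r_t),\tag{4}$$

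where summand $\lambda$ acts on the coordinates $(w,z_\lambda)$. We use $\Gamma=4B/\alpha$ and $D=3\sqrt d$ in (2).

### 3.5 Auditing Module

After each round, let $I$ be the rounds of the epoch so far. Take a label $\lambda\in J$, a budget $b\in\{1,\dots,4T\}$, and a sequence $q=(q_t)_{t\in I}$ in $\mathcal W\times\mathcal Z$ of path length at most $b$. These define the *candidate test*

$$f_t^{\lambda,q}(r)=\frac\alpha4\big\langle\nabla\ell(\chi_{t,\lambda};r),\ \chi_{t,\lambda}-q_t\big\rangle\quad(t\in I),\tag{5}$$

which is zero outside $I$. It is bounded by one because $\mathcal W\times\mathcal Z$ has diameter at most $\sqrt6$. The module raises an alarm if some candidate $f$ with budget $b$ satisfies

$$\|\Lambda_b^{-1/2}h(f)\|_\infty>4,\qquad\text{where}\quad\Lambda_b=b\epsilon^2\,\mathrm{Id}+\sum_{l\le k}h_lh_l^\top.\tag{6}$$

The vector $h(f^{\lambda,q})$ is affine in $q$. Checking (6) therefore takes at most $8d^2T$ second-order cone programs of polynomial size. With the usual convention that convex programs are solved exactly, CATS runs in time polynomial in $T$, $M$ and $d$.

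## 4 Theoretical Analysis

**Theorem 4.1.** *There is an absolute constant $C$ such that, in every market of Definition 3.2 with signal strength $\gamma$ and for every comparator sequence, CATS satisfies*

$$\mathbb E R_T\le C\,(Sd\iota)^4\left(\frac{\sqrt T}{\alpha\gamma^2}+\frac{\sqrt{T(P_T+Q_T^\circ)}}{\alpha\gamma}\right).$$

The proof uses three lemmas. For a test $f$, write $\mu_t(f_t)=\int f_t\,d\mu_t$ and define

$$F_i(f)=\sum_{t:s_t=i}\mu_t(f_t),\qquad\bar h(f)=\sum_iF_i(f)m_i,$$

$$H_i(f)=2\sum_{t:s_t=i}(1-c_t)\mu_t(f_t),\qquad\bar G(f)=\sum_iH_i(f)m_im_i'^\top.$$

**Lemma 4.2** (Concentration). *The following hold on an event $\mathcal E$ of probability at least $1-1/T$.*

*(a) For every candidate $f$ with budget $b$, both $h(f)$ and $G(f)e_1$ lie within $\epsilon\sqrt b$ of $\bar h(f)$.*

*(b) For every stored test and every test $\mathbf 1_<$, we have $\|G(f)-\bar G(f)\|\le\epsilon$.*

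*Proof.* (a) Fix a weighting, either $\omega_t=2c_t$ or $\omega_t=2(1-c_t)$. Also fix a coordinate $j$, a sign, a budget $b$, and a position in the sorted list $J$. There are at most $16d^2T$ choices. With $\lambda$ the current label in that position, put

$$Y_t=\pm\tfrac\alpha4\,\omega_tx_{t,j}\nabla\ell(\chi_{t,\lambda};r_t),\qquad X_t=Y_t-\mathbb E[Y_t\mid\text{past}].$$

Set $X_t=0$ if the position is empty. Then $\|X_t\|\le\sqrt2$. By (1), $\mathbb E[x_t\mid r_t]=m_{s_t}$, so the signed $j$-th coordinate of the error is $\sum_{t\in I}\langle X_t,\chi_{t,\lambda}-q_t\rangle$.

For the analysis only, let $o_t$ be projected gradient descent on $\mathcal W\times\mathcal Z$ with losses $X_t$ and step $\eta=\sqrt{b/T}$, restarted in every epoch. Telescoping squared distances gives, for every $q$ of path length at most $b$,

$$\sum_{t\in I}\langle X_t,o_t-q_t\rangle\le\frac{6+2\sqrt6\,b}{2\eta}+\eta T\le7\sqrt{Tb}.$$

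The remaining terms $\langle X_t,\chi_{t,\lambda}-o_t\rangle$ do not depend on $q$. They are martingale differences bounded by $\sqrt{12}$. By the maximal Azuma inequality, all their partial sums from round 1 are at most $10\sqrt{T\iota}$ in absolute value, except with probability $2e^{-4\iota}$. Each coordinate error is then at most $7\sqrt{Tb}+20\sqrt{T\iota}\le27\sqrt{Tb\iota}$. The total failure probability is at most $32d^2Te^{-4\iota}\le1/(2T)$.

(b) Suppose an epoch starts in round $t_0$. Condition on the earlier history, on this epoch's $\xi$, on all coins, and on all training rounds from $t_0$ onwards. This determines the end of the epoch and its stored test $f$. Its held-out rounds are still independent with their original laws. By (1), $G(f)-\bar G(f)$ is then a sum of at most $T$ independent centered matrices of norm at most 8.

In a Hilbert space, such a sum has norm above $\epsilon$ with probability at most $2\exp(-\epsilon^2/(128T))\le2e^{-5\iota}$ [Pinelis, 1994, Theorem 3.5]. Given the coins, the same holds for the test equal to one on a fixed initial interval. A union bound over the $T$ starting rounds and the $T$ initial intervals costs at most $1/(2T)$. ∎

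The error in (b) does not grow with the budget, although the stored test was chosen in hindsight. This is the purpose of holding rounds out.

For an epoch with $k$ stored tests, define

$$N_i=H_i(\mathbf 1_<),\qquad p_i=\big(H_i(f^l)/N_i\big)_{l\le k},\qquad\theta_i=\langle\xi,p_i\rangle,\qquad\pi_{\lambda i}=N_i\,v_\lambda^\top m_i,$$

with $p_i=0$ if $N_i=0$. Disjointness of the supports gives $\|p_i\|_1\le1$, so $|\theta_i|\le1$. Let $\kappa\ge1$ be the least number such that $\|p_i-p_j\|\le\kappa|\theta_i-\theta_j|$ for all $i,j$. Put $\bar\kappa=\min\{\kappa,T\}$.

**Lemma 4.3** (Decoder). *Given the history before the epoch, $\mathbb E\bar\kappa\le1+S^2\sqrt k\,\iota$. On $\mathcal E$, we have $B\le10S/\gamma$, and every positively homogeneous, 1-Lipschitz $\phi$ satisfies*

$$\Big|\sum_i\phi(N_ip_i)-\sum_\lambda\phi\Big(\sum_i\pi_{\lambda i}p_i\Big)\Big|\le\frac{40\,\bar\kappa S^2\epsilon_k}{\gamma^2}.\tag{7}$$

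*Proof.* The $p_i$ are determined before $\xi$ is drawn. For $a\ne0$, the density of $\langle\xi,a\rangle$ is at most $1/(2\|a\|_\infty)\le\sqrt k/(2\|a\|)$. A union bound over pairs gives $\Pr(\kappa>x)\le S^2\sqrt k/x$ for $x\ge1$. Integrating over $[1,T]$ proves the first claim.

On $\mathcal E$ we have

$$\Big\|G_\xi-\lambda A-\sum_iN_i(\theta_i-\lambda)m_im_i'^\top\Big\|\le\epsilon_k,\qquad\Big\|Ae_1-\sum_iN_im_i\Big\|\le\epsilon.\tag{8}$$

To bound the optimal value $\mathrm{OPT}$ of (3), assign $\tilde m_i$ to the label $\lambda$ nearest to $\theta_i$. Since $N_i\le2T$, we have $N_i|\theta_i-\lambda|\le1$. By (8), this assignment costs at most $\sqrt2+3\epsilon_k/\gamma\le4\epsilon_k/\gamma$. Assign the remainder $e_1-\sum_i\tilde m_i$ to label 0. It is orthogonal to every $m_i$ and has norm at most $2S/\gamma$, so it costs at most $6S\epsilon_k/\gamma$. The costs are subadditive when labels coincide. Hence

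$$\mathrm{OPT}\le10S\epsilon_k/\gamma,\qquad B\le\mathrm{OPT}/\epsilon_k\le10S/\gamma.$$

The constraint in (3) gives $\sum_\lambda\pi_{\lambda i}=N_i$. Multiply the matrix in (8) by $v_\lambda^\top$ on the left and $\tilde m_i'$ on the right, and the vector in (8) by $v_\lambda^\top$. This gives

$$|\pi_{\lambda i}(\theta_i-\lambda)|\le\frac{\mathrm{cost}_\lambda(v_\lambda)}\gamma,\qquad\Big[-\sum_i\pi_{\lambda i}\Big]_+\le\mathrm{cost}_\lambda(v_\lambda).$$

Suppose $\kappa\le T$. Interpolate the points $(\theta_i,p_i)$ linearly, and extend by constants, to get a $\kappa$-Lipschitz curve in the unit ball. Lemma 3.1 bounds the left side of (7) by $(2\kappa S/\gamma+2)\,\mathrm{OPT}$, which proves (7). If $\kappa>T$, the left side is at most $\sum_iN_i+\sum_{\lambda,i}|\pi_{\lambda i}|\le2T(1+\sqrt2B)\le31ST/\gamma$, and (7) holds again. ∎

Inequality (7) concerns past data. The audit carries it over to the current epoch. Let $K=\lfloor d\iota\rfloor+1$, and write $\hat F_\lambda(f)=v_\lambda^\top h(f)$.

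**Lemma 4.4** (Audit). *On $\mathcal E$ there are at most $K$ epochs. Moreover, suppose a round raises no alarm, and let $\mathbf f$ be a finite list of its candidates with budget $b$. Let $\Phi$ be positively homogeneous and 1-Lipschitz in the maximum norm. Then, on $\mathcal E$,*

$$\Big|\sum_i\Phi\big(F_i(\mathbf f)\big)-\sum_{\lambda\in J}\Phi\big(\hat F_\lambda(\mathbf f)\big)\Big|\le\Delta:=\frac{99S\epsilon\sqrt{dKb}}\gamma+\frac{160\,\bar\kappa S^2K\epsilon\sqrt d}{\gamma^2},$$

*where $F_i$ and $\hat F_\lambda$ are applied entrywise.*

*Proof.* Let $f$ raise an alarm with budget $b$. By Lemma 4.2(a), $h_{k+1}=G(f)e_1$ is within $2\epsilon\sqrt b$ of $h(f)$. Therefore

$$\|\Lambda_1^{-1/2}h_{k+1}\|\ge\|\Lambda_b^{-1/2}h_{k+1}\|>4-2=2.$$

Each alarm thus multiplies $\det\Lambda_1$ by more than 5. Disjointness of the supports gives $\sum_l\|h_l\|^2\le8T^2\le T\epsilon^2$. After $k$ alarms we have $5^k\le(1+T)^d$, so $k\le d\iota$.

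Now let $f$ be a candidate with budget $b$ in a round without an alarm. Put $W=\Lambda_b^{-1}h(f)$ and $a^f=(h_l^\top W)_{l\le k}$. Then

$$h(f)=\sum_la_l^fh_l+b\epsilon^2W,\qquad\|a^f\|^2+b\epsilon^2\|W\|^2=h(f)^\top\Lambda_b^{-1}h(f)\le16d.$$

By Lemma 4.2(b), the vector $\sum_iN_i\langle a^f,p_i\rangle m_i$ is within $4\epsilon\sqrt{dk}+4\epsilon\sqrt{db}$ of $h(f)$. By Lemma 4.2(a), it is therefore within $\varrho=9\epsilon\sqrt{dKb}$ of both $h(f)$ and $\bar h(f)$. Taking inner products with $\tilde m_i$ and $v_\lambda$ gives

$$|F_i(f)-\langle a^f,N_ip_i\rangle|\le\frac\varrho\gamma,\qquad\Big|\hat F_\lambda(f)-\Big\langle a^f,\sum_i\pi_{\lambda i}p_i\Big\rangle\Big|\le\varrho\|v_\lambda\|.$$

These replacements change the two sums in the lemma by at most $\varrho(S/\gamma+B)\le11S\varrho/\gamma$ in total. The function $p\mapsto\Phi\big((\langle a^f,p\rangle)_{f\in\mathbf f}\big)$ is positively homogeneous and $4\sqrt d$-Lipschitz. Applying (7), with $\epsilon_k\le K\epsilon$, bounds the remaining difference by the second term of $\Delta$. ∎

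*Proof of Theorem 4.1.* Let $b=\lceil1+P_T+Q_T^\circ\rceil\le4T$. Let $\zeta_t^j$ be the value of $z^*$ at the latest visit to regime $j$ up to round $t$. Before the first visit use the value at that visit, and use zero if the regime never occurs. The sequence $q_t^j=(u_t,\zeta_t^j)$ has path length at most $b$.

Work on $\mathcal E$. Let $I$ be an epoch with its alarm round, if any, removed. Write $f^{\lambda j}=f^{\lambda,q^j}$ for the candidates on $I$. For $t\in I$ with $s_t=i$ and every $\lambda\in J$, convexity gives

$$\mathrm{CVaR}_t(w_t)-\mathrm{CVaR}_t(u_t)\le L_t(\chi_{t,\lambda})-L_t(q_t^i)\le\frac4\alpha\,\mu_t(f_t^{\lambda i}).$$

Apply Lemma 4.4 with $\Phi=\min_\lambda\max_j$. The regret $R_I$ on $I$ satisfies

$$\begin{aligned}\frac\alpha4R_I&\le\sum_i\min_\lambda\max_jF_i(f^{\lambda j})\\&\le\sum_{\lambda'}\min_\lambda\max_j\hat F_{\lambda'}(f^{\lambda j})+\Delta\\&\le\sum_\lambda\max_j\hat F_\lambda(f^{\lambda j})+\Delta.\end{aligned}$$

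Let $j(\lambda)$ attain the last maximum. By (4) and (5), the last sum equals

$$\frac\alpha4\sum_{t\in I}\langle g_t,\chi_t-\chi_t^*\rangle,\qquad\chi_t^*=\big(u_t,(\zeta_t^{j(\lambda)})_{\lambda\in J}\big).$$

This comparator has path length at most $P_T+dQ_T^\circ\le db$. Inequality (2) holds for every realization, and $B\le10S/\gamma$. Hence

$$R_I\le\frac{160C_0Sd\sqrt{Tb}}{\alpha\gamma}+\frac{4\Delta}\alpha.$$

Each alarm round costs at most 2, and the complement of $\mathcal E$ costs at most 2 in expectation. Sum over the first $K\le2d\iota$ epochs and use the bound on $\mathbb E\bar\kappa$ from Lemma 4.3. This gives

$$\mathbb ER_T=O\left(\frac{S^4d^{7/2}\iota^4\sqrt T}{\alpha\gamma^2}+\frac{Sd^{5/2}\iota^2\sqrt{Tb}}{\alpha\gamma}\right).$$

The theorem follows from $b\le2+P_T+Q_T^\circ$ and $\gamma\le1$. ∎

Theorem 4.1 has three consequences.

First, a regime switch that changes only the risk level costs nothing. With two feeds of any fixed signal strength, the example of Section 1 has regret $\tilde O(\sqrt T)$.

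Second, the factor $\gamma^{-2}$ is paid once and does not multiply the drift. It is the price of learning what the news means.

Third, news need not be timely to be valuable. CATS reads it only after trading, and uses it to judge whether the day's loss was a tail event for that kind of day.

## 5 Lower Bounds

This section answers three questions. **Q1:** Is the second feed necessary (Result 1)? **Q2:** Is the rate of CATS optimal (Result 2)? **Q3:** How many feeds are needed without linear independence (Result 3)?

Throughout, $\alpha\le1/4$ and the comparator is CVaR-optimal in every round. Methods may be randomized and may read the current news before trading.

### 5.1 Construction

**Returns.** There are two assets. Let $\tau_0=\alpha/4$. Under the law $\rho_1$, the vector $-2r$ is $(1,1)$ or $(1,0)$ with equal probability. Under $\rho_0$, it is $(0,1)$ with probability $\tau_0/(2-2\tau_0)$ and $(0,0)$ otherwise. Put $\rho_\tau=(1-\tau)\rho_0+\tau\rho_1$.

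If $\tau\le\alpha/2$, a positive loss has probability at most $\alpha$. Every portfolio then has optimal threshold 0, and its CVaR is its mean loss divided by $\alpha$. In particular, CVaR is linear in $w$, and

$$\mathrm{CVaR}(\text{asset 1})-\mathrm{CVaR}(\text{asset 2})=\frac{\tau-\tau_0}{4\alpha(1-\tau_0)}.\tag{9}$$

If $\tau\ge2\alpha$, every portfolio has CVaR $1/2$ and optimal threshold $1/2$.

**Regimes.** Fix $0<\delta\le\alpha/4$ and a sign $\sigma$. A calm round has law $\rho_{\tau_\sigma}$, where $\tau_\sigma=\tau_0+\sigma\delta\in[0,1/8]$. A stressed round has law $\rho_1$. Rounds are stressed independently with probability

$$\beta_\sigma=\frac{1-2\tau_\sigma}{2-2\tau_\sigma}\in\Big[\frac37,\frac12\Big].$$

For each realized regime sequence, one asset is always optimal and $P_T=Q_T^\circ=0$. A lower bound on the average over sequences implies the same bound for some fixed sequence.

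**News.** Let $x=(1,n)$ and $y=(1,n')$. Given the regime, $n$ and $n'$ are signs that are independent of each other and of the return. Their mean is 0 in calm rounds and $a\in[2\gamma,1/2]$ in stressed rounds. The signal strength is at least $a/\sqrt{1+a^2}\ge\gamma$.

Generate each return by first drawing a bit that selects $\rho_0$ or $\rho_1$. Revealing this bit can only help the investor. The joint law of the bit and the news is

$$\Pr(0,n,n')=\tfrac18,\qquad\Pr(1,n,n')=\tfrac14\big[\tfrac12+\beta_\sigma a(n+n')+\beta_\sigma a^2nn'\big].\tag{10}$$

Each of these probabilities is at least $\beta_\sigma(1-a)^2/4\ge1/38$.

**Lemma 5.1.** *Suppose a uniformly random sign $\sigma$ governs a block of at most $N$ rounds and is independent of all earlier data. Suppose the probabilities (10) under the two signs differ by at most $2\omega\delta$, where $35\,\omega\delta\sqrt N\le1$. Then every round of the block has expected regret at least $\delta/(32\alpha)$.*

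*Proof.* The Kullback–Leibler divergence per round is at most the $\chi^2$ divergence, which is at most $4\cdot38\cdot(2\omega\delta)^2=608\,\omega^2\delta^2$. By Pinsker's inequality, the two laws of the history have total variation distance at most $1/2$. Given that the current round is calm, its news is uniform and independent of the history under both signs. The expected weight on the wrong asset, averaged over the signs, is then at least $1/4$. The round is calm with probability at least $1/2$, and the gap in (9) is at least $\delta/(4\alpha)$. ∎

### 5.2 Results and Analysis

**Result 1: One feed is insufficient (for Q1).**

**Theorem 5.2.** *Let $\alpha\le1/4$ and $\gamma\le1/5$. Every method that does not observe $y_t$ has $\mathbb ER_T\ge T/128$ in some market with $M=S=d=2$, signal strength $\gamma$, and $P_T=Q_T^\circ=0$.*

*Proof.* Take $\delta=\alpha/4$ and $a=\gamma/\beta_\sigma\in[2\gamma,1/2]$. After summing over $n'$, the law (10) does not depend on $\sigma$. The two histories have the same law, so the argument of Lemma 5.1 applies in every round. ∎

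**Result 2: The minimax rate (for Q2).**

**Theorem 5.3.** *There is an absolute $c>0$ with the following property. Let $\alpha\le1/4$, $\gamma\le1/5$ and $V\ge0$. Every method, even with both feeds, has*

$$\mathbb ER_T\ge c\min\Big\{T,\ \frac{\sqrt T}{\alpha\gamma^2}+\frac{\sqrt{TV}}{\alpha\gamma}\Big\}$$

*in some market with $M=S=d=2$, signal strength $\gamma$, and $P_T+Q_T^\circ\le V$.*

*Proof.* First take $a=\gamma/\beta_\sigma$. Only the term $\gamma^2nn'/(4\beta_\sigma)$ in (10) depends on $\sigma$. Since $1/\beta_\sigma=1+1/(1-2\tau_\sigma)$, we have $|1/\beta_+-1/\beta_-|\le8\delta$. Apply Lemma 5.1 with $\omega=\gamma^2$, $N=T$ and $\delta=\min\{\alpha/4,\ 1/(35\gamma^2\sqrt T)\}$. The regret is $\Omega(\min\{T,\sqrt T/(\alpha\gamma^2)\})$.

Next take $a=2\gamma$, so that the news means do not depend on the sign. Split the horizon into $U=\min\{T,1+\lfloor V/2\rfloor\}$ blocks of length at most $N=2T/U$, each with an independent sign. Then $P_T\le\sqrt2(U-1)\le V$ and $Q_T^\circ=0$. We have $|\beta_+-\beta_-|\le4\delta/3$ and $|a(n+n')+a^2nn'|\le5\gamma$. Lemma 5.1 therefore applies with $\omega=\gamma$ and $\delta=\min\{\alpha/4,\ 1/(35\gamma\sqrt N)\}$. The regret is $\Omega(\min\{T,\sqrt{TU}/(\alpha\gamma)\})$, which is $\Omega(\min\{T,\sqrt{TV}/(\alpha\gamma)\})$.

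The larger of the two bounds proves the theorem. ∎

Features can be padded with zeros, and $R_T\le2T$ always holds. For fixed $2\le S\le d$, $\alpha\le1/4$ and $\gamma\le1/5$, Theorems 4.1 and 5.3 therefore determine the minimax regret over markets with at most $S$ regimes. They do so jointly in $T$, $V$, $\alpha$ and $\gamma$, within a factor $O(\ln^4T)$.

**Result 3: The number of feeds (for Q3).**

Now suppose there are $k$ feeds in $\mathcal X$, independent of each other and of the return. Assume only that each feed's mean depends on the regime alone, and that its means in any two regimes are at least $g>0$ apart.

**Theorem 5.4.** *Let $S\ge2$, $\alpha\le1/4$ and $g\le1/(2S)$. If $k\ge2S-2$, expected regret $\tilde O(\sqrt{T(1+P_T+Q_T^\circ)})$ is attainable, with constants depending on $S,d,g,\alpha$. If $k\le2S-3$, every method has expected regret at least $c(S,\alpha)T$ in some such market with $d=2$ and $P_T=Q_T^\circ=0$, where $c(S,\alpha)>0$.*

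*Proof.* For the upper bound, let $x_t$ be the tensor product of $S-1$ feeds and $y_t$ that of another $S-1$ feeds. Scale all coordinates but the first by $2^{-(S-1)/2}$. These features satisfy the norm bound and (1).

Fix a regime $i$, and pair each other regime $j$ with its own tensor factor. In that factor, let $m_i,m_j$ be the two means. The function

$$x\mapsto\langle x-m_j,m_i-m_j\rangle/\|m_i-m_j\|^2$$

equals 1 at $m_i$ and 0 at $m_j$. Because of the intercept, it agrees on $\mathcal X$ with a linear form of norm at most $\sqrt2/g$. The tensor product of these forms, adjusted for the scaling, is a dual vector for regime $i$ of norm at most $(2/g)^{S-1}$. Theorem 4.1 applies with $\gamma=(g/2)^{S-1}$.

For the lower bound, put $\tau_1=0$, $\tau_2=\alpha/2$, and $\tau_j=1/2+j/(4S)$ for $3\le j\le2S$. In regime $\tau_j$, the return has law $\rho_{\tau_j}$ and each feed reports a sign with mean $\tau_j$. The divided-difference weights $\prod_{l\ne j}(\tau_j-\tau_l)^{-1}$ alternate in sign and annihilate all polynomials of degree at most $2S-2$. Their normalized absolute values on odd and on even indices give two distributions with the same moments up to that degree. Each is supported on $S$ points at least $1/(2S)$ apart.

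Draw the regimes independently from one of these two distributions. Given the regime $\tau$, each outcome of a round has a probability that is a polynomial in $\tau$ of degree at most $k+1\le2S-2$. The two histories therefore have the same law.

Asset 1 is always optimal in the odd market, and asset 2 in the even market. By (9), the gap is at least $1/16$ at $\tau_1$ and at $\tau_2$. In each market, this calm regime occurs together with all-positive news with probability at least some $c'(S,\alpha)>0$, independently of the history. On these events the portfolio has the same law in both markets. The two expected regrets thus sum to at least $c'/16$ in every round. ∎

## 6 Conclusions and Future Work

In markets with finitely many hidden regimes, news can decide whether the CVaR-optimal portfolio is learnable at all. One feed of unknown reliability can leave the regret linear. Two feeds with uncorrelated errors and linearly independent means give the minimax rate of Theorems 4.1 and 5.3.

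The results are theoretical. The factor $(Sd\iota)^4$ is large and has not been optimized, and we have not evaluated CATS on market data. It remains open to find the optimal dependence on $S$ and $d$, and to treat a continuum of regimes, drifting news means, or return laws that react to past returns.
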